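# How many hidden states are needed to imitate an autoregression with Markov regime?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how well a Gaussian hidden Markov model with $m$ states and a common variance can imitate a linear autoregression with Markov regime. The least Kullback–Leibler rate is $\exp(-\Theta(m^{1/2}))$ if all regimes contract, and $\exp(-\Theta(m^{2/5}))$ if the largest slope has modulus one. With an explosive regime it is $m^{-\kappa+o(1)}$ if the tail index $\kappa$ exceeds $2$, and infinite otherwise. In the contracting case, no test based on $N$ observations can detect the autoregression once the null hypothesis has a large multiple of $\log^2N$ states, and this threshold is sharp in order. Any fixed multiple greater than one of the BIC penalty then selects of order $\log^2N$ states. Although the data are conditionally Gaussian, non-Gaussian emissions do much better in this case: they achieve $\exp(-cm/\log m)$.

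**Keywords:** Markov switching, hidden Markov model, misspecification, divergence rate, order estimation.

## 1 Introduction

This paper asks how many states a hidden Markov model (HMM) needs in order to pass for an autoregression. It has three aims:

- Find the rate at which HMMs with $m$ states approach an autoregression with Markov regime (AR-MR).
- Find how large $m$ can be before it becomes impossible to test HMM against AR-MR.
- Find how many states penalized likelihood selects when an HMM is fitted to AR-MR data.

The data follow
$$Y_n=b_{X_n}+\rho_{X_n}Y_{n-1}+\sigma\varepsilon_n, \tag{1.1}$$
where $\{X_n\}$ is a Markov chain with $k\ge1$ states and $\{\varepsilon_n\}$ is an independent standard Gaussian white noise. The fitted model is
$$Y_n=\theta_{S_n}+\tau\varepsilon_n, \tag{1.2}$$
where $\{S_n\}$ is a Markov chain with $m$ states.

Ríos and Rodríguez [15] consider two problems separately: the likelihood ratio test of (1.2) against (1.1) for a known number of states, and the penalized estimation of that number. Our question comes from combining them. If the number of states is unknown, the null hypothesis can absorb the evidence of autoregression by adding states. The cost depends on $r=\max_i|\rho_i|$ and on the tail index $\kappa$ of Section 2. For penalties $\lambda(m^2+1)\log N$ with $\lambda>1/2$, the answers are as follows.

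| | Least divergence rate | Selected number of states |
|---|---|---|
| $0<r<1$ | $\exp(-\Theta(m^{1/2}))$ | $\Theta(\log^2N)$ |
| $r=1$ | $\exp(-\Theta(m^{2/5}))$ | $\Theta(\log^{5/2}N)$ |
| $r>1,\ \kappa>2$ | $m^{-\kappa+o(1)}$ | $N^{1/(2+\kappa)+o(1)}$ |

Finesso, Grassi and Spreij [5] pose the problem of best HMM approximation in divergence rate. Kontoyiannis and Meyn [9] characterize the diffusions that finite HMMs can approximate. Janssens and McCrary [8] discretize Markov processes by minimizing the information loss of an HMM, and give conditions under which this loss tends to zero. A divergence of the same kind is the bias term in the oracle inequality of Lehéricy [10], who evaluates it when the truth is an HMM. We know of no earlier matching upper and lower bounds for (1.1), even for the ordinary AR(1) process.

The closest sharp results concern a single observation. Extending work of Wu and Verdú [18], Ma, Wu and Yang [12] show that approximating a Gaussian mixture to accuracy $\epsilon$ takes of order $\log(1/\epsilon)$ components for sub-Gaussian mixing laws, and $\log^{3/2}(1/\epsilon)$ for subexponential ones. We show that autoregression raises each exponent by exactly one. Like theirs, our lower bound compares a matrix of low rank with one of high rank. It uses three consecutive observations, as in the identifiability theory of HMMs [1]. The new step is to share the middle observation between the rows and the columns of the matrix.

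Penalized order estimation has mostly been studied under correct specification [2, 6, 11, 16, 20]. Simulations show that information criteria add states under misspecification [14]. Theorems 4 and 5 give the rate of this growth.

Section 2 fixes the assumptions. Section 3 proves the approximation rates, Section 4 treats the test, and Section 5 treats the number of states. Auxiliary proofs are in Appendices A and B.

## 2 Notation and assumptions

By rescaling we take $\sigma=1$. We assume $r>0$, since otherwise (1.1) is already an HMM. Let $(a_{ij})$ be the transition matrix of $\{X_n\}$ and $\mu$ its invariant law. We use only the first two conditions of [15].

**(C1)** $a_{ij}\ge\delta>0$ for all $i,j$.

**(C2)** $\sum_i\mu_i\log|\rho_i|<0$, the value $-\infty$ being allowed.

Let $P$ be the law of the stationary solution of (1.1). Write $P_N$ for the law of $Y_{1:N}$, $p$ for its density, and $f$ for the density of $Y_0$. With $\Pi_0=1$ and $\Pi_l=\rho_{X_0}\cdots\rho_{X_{1-l}}$,
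$$Y_0=\sum_{l\ge0}\Pi_l\,(b_{X_{-l}}+\varepsilon_{-l}).$$
Thus, given the regimes, $Y_0$ is Gaussian with variance $V^2=\sum_l\Pi_l^2\ge1$.

For $s>0$ let $\Lambda(s)$ be the spectral radius of $(a_{ij}|\rho_j|^s)$. This function is log-convex and at least $\delta r^s$. It is below $1$ for small $s$: either a slope vanishes and $\Lambda(0+)<1$, or $\Lambda(0+)=1$ and $\Lambda'(0+)$ is the sum in (C2). So if $r>1$ there is a unique $\kappa>0$ with $\Lambda(\kappa)=1$. For $r\le1$ we put
$$\nu=2\quad\text{if } r<1,\qquad \nu=5/2\quad\text{if } r=1.$$

Positive constants $c,C$ may change from line to line. They depend on $P$ and on fixed exponents or penalty constants, but never on $m$, $N$ or the fitted model. The $\mathcal N(0,\tau^2)$ density is $\phi_\tau$, and $\phi=\phi_1$.

The following facts are essentially known [4, 19]. Appendix A proves them in the form we need.

**Proposition 1.**

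1. *If $r<1$, then $\mathbb Ee^{cY_0^2}<\infty$ and $f(u)\ge ce^{-u^2}$.*
2. *If $r=1$, then $\mathbb Ee^{c|Y_0|}<\infty$ and $f(u)\ge ce^{-C|u|}$.*
3. *If $r>1$, then $\mathbb E|Y_0|^s<\infty$ for $0<s<\kappa$, and $P(V\ge x)\ge cx^{-\kappa}$ for $x\ge1$.*
4. *The joint law of $(Y_i)_{i\le0}$ and $(Y_i)_{i\ge n}$ is within $Ce^{-cn}$ of the product of its marginals in total variation.*

Let $\mathcal G_m$ be the set of laws (1.2) with at most $m$ states. The means, the variance, the transition matrix and the initial law are unrestricted. Let $\mathcal H_m\supset\mathcal G_m$ be the corresponding set with arbitrary emission densities. For either class $\mathcal C$ define
$$D(\mathcal C)=\inf_{Q\in\mathcal C}\limsup_{N\to\infty}\frac1N\mathrm{KL}(P_N\|Q_N).$$

Conditioning an HMM on past observations changes only its initial law, and so does averaging such conditional laws. Hence the chain rule, the joint convexity of KL and the stationarity of $P$ give
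$$D(\mathcal C)\ge\frac1d\inf_{Q\in\mathcal C}\mathrm{KL}(P_d\|Q_d),\qquad d\ge1. \tag{2.1}$$

Finally, fix $y_0$ with $P(|Y_0|\le y_0)\ge3/4$, and put $\tau_0=4y_0$. For $Q\in\mathcal G_m$,
$$\tau>\tau_0\quad\Longrightarrow\quad Q(|Y_n|\le y_0\mid S_n)\le1/4. \tag{2.2}$$

## 3 The approximation rate for fixed $m$

**Theorem 1.** *Assume (C1) and (C2).*

1. *If $0<r\le1$, then for all large $m$,*
$$\exp(-Cm^{1/\nu})\le D(\mathcal G_m)\le\exp(-cm^{1/\nu}).$$
2. *If $r>1$ and $\kappa>2$, then $D(\mathcal G_m)=m^{-\kappa+o(1)}$.*
3. *If $r>1$ and $\kappa\le2$, then $D(\mathcal G_m)=\infty$ for every $m$.*

The last case occurs in the final simulation of [15]. There a regime with slope $1.08$ persists with probability $0.9$, so $\Lambda(2)\ge0.9\cdot1.08^2>1$.

### 3.1 Upper bounds

Write $\varepsilon_n=\varepsilon_n'+\varepsilon_n''$ with independent $\mathcal N(0,1/2)$ terms, and set $W_n=Y_n-\varepsilon_n''$. The moment bounds of Proposition 1 hold for $W_n$ too. Given $X_{n+1}=j$, $W_n=w$ and $(X_{\le n},W_{<n},Y_{<n})$, the pair $(Y_n,W_{n+1})$ has density
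$$T_j(w,y,w')=\pi^{-1}\exp\{-(y-w)^2-(w'-b_j-\rho_jy)^2\}.$$

The next lemma is a version of the correspondence between HMMs and nonnegative matrix products [7].

**Lemma 1.** *For each $j$ let*
$$\widetilde T_j(w,y,w')=\sum_{s=1}^M\alpha_{js}(w)\,e_{js}(y)\,g_{js}(w'),$$
*where $(\alpha_{js}(w))_s$ is a probability vector and $e_{js},g_{js}$ are probability densities. Put $\Delta_j(w)=\mathrm{KL}(T_j(w,\cdot)\|\widetilde T_j(w,\cdot))$. There is $Q\in\mathcal H_{kM}$, with emission densities $e_{js}$, such that for all $N$,*
$$\mathrm{KL}(P_N\|Q_N)\le N\,\mathbb E\Delta_{X_2}(W_1).$$

**Proof:** Start $(X_1,W_1)$ from its true law. At step $n$, draw $X_{n+1}=j$ with probability $a_{X_nj}$, and then $s_n=s$ with probability $\alpha_{js}(W_n)$. Draw $Y_n$ and $W_{n+1}$ independently from $e_{js}$ and $g_{js}$.

Then $S_n=(X_{n+1},s_n)$ is a Markov chain, moving from $(i,s)$ to $(j,s')$ with probability $a_{ij}\int g_{is}\alpha_{js'}$. Given this chain, the $Y_n$ are independent with the stated densities. By the chain rule, the divergence between the true and the new law of $(X_{1:N+1},W_{1:N+1},Y_{1:N})$ equals $N\,\mathbb E\Delta_{X_2}(W_1)$. Taking marginals cannot increase it. ∎

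**Proposition 2.** *For large $m$ there is $Q\in\mathcal G_m$ with $\mathrm{KL}(P_N\|Q_N)\le N\eta_m$ for all $N$. If $r\le1$, one can take $\eta_m=\exp(-cm^{1/\nu})$. If $r>1$ and $\kappa>2$, one can take $\eta_m=m^{-s}$ for any fixed $s<\kappa$.*

**Proof:** The density $T_j(w,\cdot)$ is Gaussian, with mean and covariance
$$z_j(w)=(w,\,b_j+\rho_jw),\qquad \Gamma_j=\frac12\begin{pmatrix}1&\rho_j\\ \rho_j&1+\rho_j^2\end{pmatrix}.$$
Take $\tau^2=1/(8+4r^2)$, so that $\Gamma_j\ge2\tau^2I$. Let $\Phi$ be the $\mathcal N(0,\tau^2I)$ density on $\mathbb R^2$. We take $\widetilde T_j(w,\cdot)$ to be a mixture of translates $\Phi(\cdot-z)$, with centres in a finite set that does not depend on $w$. Lemma 1 then produces a law of the form (1.2).

Let $L$ be large and $h=\tau/\sqrt L$. We use two kinds of mixture.

(a) A single centre $z$ gives $\Delta_j(w)\le C(1+|z-z_j(w)|^2)$.

(b) The points of $h\mathbb Z^2$ within $2\sqrt L$ of $z_j(w)$, suitably weighted, give $\Delta_j(w)\le Ce^{-cL}$.

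To prove (b), write $\bar z=z_j(w)$ and let $\gamma$ be the $\mathcal N(0,\Gamma_j-\tau^2I)$ density. Use weights proportional to $h^2\gamma(z-\bar z)$. By Poisson summation (see [17]), every Gaussian density $\psi$ with covariance at least $\tau^2I/2$ satisfies
$$\Big|h^2\sum_{z\in h\mathbb Z^2}\psi(z)-1\Big|\le\sum_{n\in\mathbb Z^2\setminus\{0\}}e^{-\pi^2L|n|^2}\le Ce^{-L}.$$
In particular, the unnormalized weights sum to at most $1+Ce^{-L}$.

By Bayes' formula,
$$\gamma(z-\bar z)\Phi(x-z)=T_j(w,x)\psi_x(z).$$
Here $\psi_x$ is a Gaussian density with covariance between $\tau^2I/2$ and $\tau^2I$, and with mean within $|x-\bar z|$ of $\bar z$. If $|x-\bar z|\le\sqrt L$, the omitted lattice points contribute at most $Ce^{-L}$ to $h^2\sum\psi_x$. Hence $\widetilde T_j\ge(1-Ce^{-L})T_j$ at such $x$. At every other $x$, all centres are within $3|x-\bar z|$ of $x$, so $\log(T_j/\widetilde T_j)\le C|x-\bar z|^2$. Integrating against $T_j$ proves (b).

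Now let $U\ge\sqrt L$ and use (b) for $|w|\le U$. The centres lie in a strip of length $O(U)$ and width $O(\sqrt L)$, so there are at most $CUL^{3/2}$ of them.

If $r\le1$, use the single centre $z_j(0)$ for $|w|>U$. Take $U=\sqrt L$ if $r<1$, and $U=L$ if $r=1$. Proposition 1 gives
$$\mathbb E\Delta_{X_2}(W_1)\le Ce^{-cL}+C\,\mathbb E[1+W_1^2;\,|W_1|>U]\le Ce^{-cL},$$
with at most $CL^\nu$ states.

If $r>1$, fix $s\in(2,\kappa)$ and take $L=\log^2U$. For each $l\ge0$ with $2^{ls/2}\le2^lU$, choose a $2^{ls/2}$-net of $\{2^lU\le|w|\le2^{l+1}U\}$. These nets, together with $0$, need at most $CU\sum_l2^{l(1-s/2)}\le CU$ points. Every $w$ with $|w|>U$ is at squared distance at most $4|w/U|^s$ from one of these points. Applying (a) to their images under $z_j$ gives
$$\mathbb E\Delta_{X_2}(W_1)\le Ce^{-c\log^2U}+CU^{-s}\,\mathbb E|W_1|^s\le CU^{-s},$$
with at most $CU\log^3U$ states. Since $s$ can be arbitrarily close to $\kappa$, the claim follows. ∎

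### 3.2 Lower bounds

We need a bound of Turán type for exponential sums, proved in Appendix B.

**Lemma 2.** *Let $\xi_1,\dots,\xi_d$ be real numbers at mutual distance at least $\eta$, with $|\xi_a|\le M/\ell$. Then*
$$\max_a|c_a|\le e^{2M}\Big(\frac{8e}{\eta\ell}\Big)^{d-1}\frac1\ell\int_0^\ell\Big|\sum_ac_ae^{\xi_ax}\Big|\,dx .$$

Suppose $r\le1$. Fix a nonzero slope $\rho$ and put $J=\{i:\rho_i=\rho\}$. We shall use the following spacing property.

**(S)** For every $h_0\in(0,1]$ there is $h\in[h_0/2,h_0]$ such that the numbers $\rho hl+b$ are at mutual distance at least $ch$. Here $l$ ranges over $\mathbb Z$ and $b$ over the distinct intercepts.

To see this, draw $1/(|\rho|h)$ uniformly from $[s_0,2s_0]$, where $s_0=1/(|\rho|h_0)\ge1$. For $b\ne b'$, the probability that $(b-b')/(\rho h)$ is within $\epsilon$ of an integer is at most $2\epsilon(1+2/|b-b'|)$. A union bound with a small fixed $\epsilon$ proves (S).

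**Proposition 3.** *If $0<r\le1$, then for every $Q\in\mathcal G_m$ there is a box $I\subset\mathbb R^3$ with*
$$|P_3(I)-Q_3(I)|\ge\exp(-Cm^{1/\nu}).$$

**Proof:** *Step 1: reduction to densities.* If $\tau>\tau_0$, use (2.2). If $\tau\le1/(4m)$, choose $s$ with $Q(S_1=s)\ge1/m$. The event $|Y_1-\theta_s|\le\tau$ has $Q$-probability at least $1/(2m)$ and $P$-probability at most $1/(4m)$.

So assume $1/(4m)<\tau\le\tau_0$. The density $q$ of $Q_3$ is then $Cm^4$-Lipschitz. The density $p$ of $P_3$ is $C$-Lipschitz, being a mixture of Gaussian densities with covariance at least $I/4$. If $|p-q|\ge\epsilon$ at some point, then on a small cube the probabilities differ by at least $c\epsilon^4m^{-12}$. It therefore suffices to prove
$$\|p-q\|_\infty\ge e^{-CR^2},\qquad R=m^{1/(2\nu)}. \tag{3.1}$$

*Step 2: the test points.* Put $U=R$ if $r<1$ and $U=R^2$ if $r=1$. In both cases $m=R^3U$. Define
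$$t=\min(\tau,1),\qquad \ell=t^2R,\qquad \omega=\tau^{-2}-1-\rho^2,\qquad n=\big\lfloor4R^2\sqrt{\tau/|\rho|}\big\rfloor+1 .$$
Then $|\omega|\le2t^{-2}$, $n\le1+C\sqrt t\,R^2$ and $\ell/n\le1$. Take $h$ from (S) with $h_0=\ell/n$.

Let $K$ be a large constant, fixed at the end. Until then, $c$ and $C$ do not depend on $K$. For some $u_0\in[KU,2KU]$, we evaluate the densities at
$$u=u_0+\alpha,\qquad y=\rho u_0+\bar y,\qquad v=\rho^2u_0+\bar v,$$
where
$$\bar y=\beta+x,\qquad \bar v=z-\omega x/\rho .$$
The row indices $\alpha,\beta$ range over $\{0,h,\dots,(n-1)h\}$, and the column indices $x,z$ over $[0,\ell]$. Note that $0\le\bar y\le2tR$ and $|\bar v|\le CR$. For large $K$, Proposition 1 gives $f(u)\ge e^{-10K^2R^2}$.

*Step 3: the HMM has low rank.* Conditioning on $S_2$ gives
$$q(u,y,v)=\sum_sg_s(u)\,\phi_\tau(y-\theta_s)\,\widetilde g_s(v),\qquad \sum_sg_s\le\tau^{-1},\quad \widetilde g_s\le\tau^{-1}.$$
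Call $s$ *near* if $|\theta_s-\rho u_0|\le8K\tau R$. For uniformly distributed $u_0$, the expected number of near states is at most
$$\frac{16\tau Rm}{|\rho|U}=\frac{16\tau R^4}{|\rho|}<n^2 .$$
Fix $u_0$ with fewer than $n^2$ near states, and let $q^*$ be their contribution to $q$. The other states have $|y-\theta_s|>6K\tau R$, so at the test points
$$0\le q-q^*\le64m^3e^{-18K^2R^2}.$$

The function $e^{\bar y^2/2\tau^2}\phi_\tau(y-\theta_s)$ is the exponential of an affine function of $\beta+x$. Each state therefore contributes to $e^{\bar y^2/2\tau^2}q^*$ a function of $(\alpha,\beta)$ times a function of $(x,z)$. Since there are $n^2$ rows, there are real numbers $c_{\alpha\beta}$ with
$$\sum_{\alpha,\beta}c_{\alpha\beta}\,e^{\bar y^2/2\tau^2}q^*(u,y,v)=0\quad\text{for all }x,z,\qquad \max_{\alpha,\beta}|c_{\alpha\beta}|f(u)=1. \tag{3.2}$$

*Step 4: the same combination for the autoregression.* With $w_i(u)=P(X_2=i\mid Y_1=u)\ge\delta$,
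$$p(u,y,v)=f(u)\sum_{i,j}w_i(u)a_{ij}\,\phi(y-b_i-\rho_iu)\,\phi(v-b_j-\rho_jy).$$
Let $p^*$ be the part with $i,j\in J$. The two arguments of $\phi$ are $(\rho-\rho_i)u_0+O(R)$ and $\rho(\rho-\rho_j)u_0+O(R)$. Hence, for large $K$,
$$0\le p-p^*\le f(u)e^{-cK^2R^2}.$$

For $i,j\in J$, expand the squares. The terms in $\beta x$ cancel by the choice of $\omega$, leaving
$$\frac{\bar y^2}{2\tau^2}-\frac{(y-b_i-\rho u)^2+(v-b_j-\rho y)^2}{2}=x\xi+z\xi'+F(x,z)+F_{ij}(\alpha,\beta),$$
where
$$\xi=\rho\alpha+b_i-(\rho+\omega/\rho)b_j,\qquad \xi'=\rho\beta+b_j,$$
$$F=\tfrac12\omega x^2-\tfrac12\bar v^2+\rho x\bar v,\qquad F_{ij}=\tfrac12\omega\beta^2+\beta(\rho\alpha+b_i-\rho b_j)-\tfrac12(\rho\alpha+b_i)^2-\tfrac12b_j^2 .$$
The quantities $|F|$, $|F_{ij}|$, $\ell|\xi|$, $\ell|\xi'|$ and $\bar y^2/\tau^2$ are all at most $CR^2$. Define
$$G(x,z)=\sum_{\alpha,\beta}\sum_{i,j\in J}c_{\alpha\beta}f(u)w_i(u)a_{ij}\,e^{F_{ij}}\,e^{x\xi+z\xi'}.$$
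Replacing $q^*$ by $p^*$ in the sum (3.2) gives $e^FG/2\pi$. Consequently
$$\sup|G|\le e^{CR^2}\Big(e^{-cK^2R^2}+64m^3e^{-8K^2R^2}+e^{10K^2R^2}\|p-q\|_\infty\Big). \tag{3.3}$$

*Step 5: $G$ is not small.* By (S), the distinct values of $\xi'$ are at least $ch$ apart, and $\xi'$ determines $(\beta,b_j)$. For fixed $\xi'$, the distinct values of $\xi$ are at least $ch$ apart, and $\xi$ determines $(\alpha,b_i)$. In each case there are at most $kn$ values.

Terms of $G$ with equal exponents thus share $(\alpha,\beta)$, and so have the same sign. After collecting them, some coefficient has modulus at least $\delta^2e^{-CR^2}$.

Apply Lemma 2 first in $z$ and then in $x$. Since $h\ell\ge t^4R^2/(2n)\ge ct^4$, we obtain
$$\sup|G|\ge e^{-CR^2}(ct^4)^{2kn}\ge e^{-CR^2}.$$
The last inequality uses $n\le1+C\sqrt t\,R^2$, the boundedness of $\sqrt t\log(1/t)$, and $\log(1/t)\le\log4m\le CR^2$.

Now fix $K$ so large that the first two terms in (3.3) contribute less than half of this lower bound. This proves (3.1). ∎

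**Proof of Theorem 1:** Proposition 2 gives the upper bounds. The lower bound in part 1 follows from Proposition 3, Pinsker's inequality and (2.1).

For part 2, by (2.1) and (2.2) it suffices to bound $\mathrm{KL}(P_1\|Q_1)$ when $\tau\le\tau_0$. Let $B_Q$ be the union of the cells $[l,l+1)$, with $l\in\mathbb Z$ and $|l|\ge m$, whose distance from every $\theta_s$ exceeds $\log m$. Its complement has length at most $Cm\log m$. On the event $V\ge Cm\log m$, the probability of $Y_0\in B_Q$ given the regimes is therefore at least $1/2$. By Proposition 1,
$$P_1(B_Q)\ge\zeta_m:=c(m\log m)^{-\kappa},\qquad Q_1(B_Q)\le2e^{-c\log^2m}=o(\zeta_m). \tag{3.4}$$
Hence, for large $m$,
$$\mathrm{KL}(P_1\|Q_1)\ge\Big(\sqrt{P_1(B_Q)}-\sqrt{Q_1(B_Q)}\Big)^2\ge\zeta_m/4 .$$

For part 3, Proposition 1 gives $\mathbb EY_0^2\ge\mathbb EV^2=\infty$. Every $Q\in\mathcal G_m$ has $\int e^{\epsilon y^2}dQ_1<\infty$ for some $\epsilon>0$. The variational inequality $\epsilon\,\mathbb EY_0^2\le\mathrm{KL}(P_1\|Q_1)+\log\int e^{\epsilon y^2}dQ_1$ finishes the proof. ∎

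### 3.3 Other emission densities

The square root in Theorem 1 is caused by the form of the emissions. If they are left free, the required number of states falls almost to its square root.

**Theorem 2.** *Assume (C1) and $0<r<1$. For all large $m$,*
$$\exp(-Cm)\le D(\mathcal H_m)\le\exp(-cm/\log m).$$

The upper bound rests on the next lemma, proved in Appendix B.

**Lemma 3.** *For large $L$ there is a sum of at most $CL\log L$ products $A(u)B(x)A'(v)$ of nonnegative continuous functions that equals $e^{x(u+v)}(1+O(e^{-L}))$, uniformly for $|u|,|v|\le1$ and $|x|\le2L$.*

**Proof of Theorem 2:** Up to positive factors that each depend on one variable, $T_j(w,y,w')$ equals $e^{2y(w+\rho_jw')}$. Apply Lemma 3 with $u=w/\sqrt L$, $v=\rho_jw'/\sqrt L$ and $x=2y\sqrt L$. This gives a sum $\widehat T_j$ of at most $CL\log L$ nonnegative products that equals $(1+O(e^{-L}))T_j$ on the cube $[-\sqrt L,\sqrt L]^3$. Extend each factor by zero and put
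$$\widetilde T_j=(1-Ce^{-L})\widehat T_j+\alpha_j(w)\phi(y)\phi(w'),$$
where $\alpha_j(w)$ makes the total mass one. If $C$ is large enough, then $\alpha_j(w)\ge e^{-L}$.

After normalizing the factors, $\widetilde T_j$ has the form required in Lemma 1. The function $\log(T_j/\widetilde T_j)$ is at most $Ce^{-L}$ on the cube, and at most $L+C+y^2+w'^2$ elsewhere. Proposition 1 gives $\mathbb E\Delta_{X_2}(W_1)\le Ce^{-cL}$. Taking $L=cm/\log m$ proves the upper bound.

For the lower bound we use two observations, for which $q(u,y)=\sum_{s\le m}g_s(u)e_s(y)$. Put $R=\ell=\sqrt m$ and $n=m+1$, and take $h$ from (S) with $h_0=\ell/n$. Let $u=u_0+\alpha$ and $y=\rho u_0+x$, with $\alpha\in\{0,h,\dots,mh\}$ and $x\in[0,\ell]$. By averaging, choose $u_0\in[KR,2KR]$ with
$$\sum_\alpha\int|p-q|(u_0+\alpha,y)\,dy\le n\|p-q\|_1 .$$
There are $c_\alpha$ with $\sum_\alpha c_\alpha q(u,\cdot)=0$ and $\max_\alpha|c_\alpha|f(u)=1$. The regimes in $J$ contribute $\phi(x)G(x)$ to $\sum_\alpha c_\alpha p(u,y)$, where
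$$G(x)=\sum_\alpha\sum_{i\in J}c_\alpha f(u)w_i(u)\,e^{-(\rho\alpha+b_i)^2/2}\,e^{x(\rho\alpha+b_i)} .$$
The other regimes are bounded as in Step 4. Since $h\ell\ge1/4$, Lemma 2 yields
$$e^{-Cm}\le\frac1\ell\int_0^\ell|G|\le e^{Cm}\big(e^{-cK^2m}+e^{10K^2m}\|p-q\|_1\big).$$
A large fixed $K$ gives $\|p-q\|_1\ge e^{-Cm}$. Conclude by Pinsker's inequality and (2.1). ∎

We do not know whether the factor $\log m$ is necessary. Nor do we know the rate for Gaussian emissions with state-dependent variances, a class that lies between $\mathcal G_m$ and $\mathcal H_m$.

## 4 Hypothesis test

We test
$$H_0:\ \text{the law of the data belongs to }\mathcal G_m,$$
where $m$ may grow with $N$.

Let $\widehat P$ be the empirical law of the triples $(Y_{3l-2},Y_{3l-1},Y_{3l})$, $l\le\lfloor N/3\rfloor$. Consider the boxes of $\mathbb R^3$ with endpoints in $\{\pm\infty\}\cup\{l/N:|l|\le N^2\}$. There are at most $CN^{12}$ of them. Let $d_N$ be the largest difference between two laws on these boxes, and reject $H_0$ on
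$$E_{N,m}=\Big\{\inf_{Q\in\mathcal G_m}d_N(\widehat P,Q_3)>N^{-1/4}\Big\}.$$
This test does not depend on the alternative.

**Theorem 3.** *For all $m$ and all $Q\in\mathcal G_m$, $Q(E_{N,m})\le Ce^{-c\sqrt N}$. If $P$ satisfies (C1), (C2) and $0<r\le1$, there are $c_1,C_1>0$ such that the following hold for large $N$.*

1. *If $m\le c_1\log^\nu N$, then $P(E_{N,m})\ge1-e^{-cN^{1/4}}$.*
2. *If $m\ge C_1\log^\nu N$, some $Q\in\mathcal G_m$ has $\|P_N-Q_N\|_{TV}\le N^{-2}$. Hence every test of $H_0$ of level $\alpha$ has power at most $\alpha+N^{-2}$ at $P$.*

**Proof:** Under $Q$, consider the conditional law of each triple given the preceding ones. The average of these laws is $Q'_3$, where $Q'$ differs from $Q$ only in its (random) initial law. The Azuma–Hoeffding inequality and a union bound give $d_N(\widehat P,Q_3')\le N^{-1/4}$, except with probability $Ce^{-c\sqrt N}$. This proves the first assertion.

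Under $P$, divide the triples into classes according to their index modulo $\lceil N^{1/4}\rceil$. By Proposition 1(4), each class is within $CNe^{-cN^{1/4}}$ in total variation of an independent sample, whose size is at least $cN^{3/4}$. Hoeffding's inequality and a union bound give $d_N(\widehat P,P_3)\le N^{-1/4}$, except with probability $e^{-cN^{1/4}}$.

Every box lies between two grid boxes, the inner one possibly empty, whose $P_3$-probabilities differ by at most $C/N$. For small $c_1$, Proposition 3 therefore gives
$$d_N(P_3,Q_3)\ge N^{-1/8}-C/N>2N^{-1/4}\qquad\text{for all }Q\in\mathcal G_m .$$
Part 1 follows. Part 2 follows from Proposition 2 and Pinsker's inequality. ∎

## 5 Penalized estimation of the number of states

In this section either $r\le1$, or $r>1$ and $\kappa>2$. Apart from its initial law, model (1.2) has $m^2+1$ parameters. Put
$$l_N(m)=\sup_{Q\in\mathcal G_m}\log q(Y_{1:N}),\qquad \mathrm{pen}(N,m)=\lambda(m^2+1)\log N,\qquad\lambda\ge1/2 .$$
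The choice $\lambda=1/2$ is BIC. Let $\hat m(N)$ be the smallest maximizer of $l_N(m)-\mathrm{pen}(N,m)$ over $1\le m<N$. Larger orders are excluded because their likelihood is unbounded. Equivalently, $\hat m(N)$ maximizes
$$Z_N(m)=l_N(m)-\mathrm{pen}(N,m)-\log p(Y_{1:N}).$$

Let $\Omega_N$ be the event that $Y_1,\dots,Y_N$ lie in $[-N,N]$ and are at mutual distance at least $N^{-4}$. The observations have a moment of order greater than $2$, and their conditional densities given the past are bounded. Hence $\sum_NP(\Omega_N^c)<\infty$.

We use a mixture inequality in the manner of [2, 6, 11, 15], proved in Appendix B.

**Lemma 4.** *For $1\le m<N$ there is a mixture $\bar q_m$ of densities from $\mathcal G_m$ such that, on $\Omega_N$,*
$$l_N(m)\le\log\bar q_m(Y_{1:N})+\frac{m^2}2\log\frac{9N}m+Cm\log N .$$

**Proposition 4.**

1. *Almost surely, for all large $N$ and all $m<N$,*
$$Z_N(m)\le-\Big(\lambda-\frac12\Big)m^2\log N-\frac{m^2}2\log\frac m9+Cm\log N .$$
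2. *Let $E$ be an event determined by $Y_{1:N}$, with $Q(E)\le e^{-2x}$ for all $Q\in\mathcal G_m$. Then*
$$P\Big(E\cap\Omega_N\cap\Big\{\max_{m'\le m}Z_N(m')>-x+Cm^2\log N\Big\}\Big)\le e^{-x}.$$

**Proof:** Markov's inequality gives $P(\bar q_m>N^3p\text{ for some }m<N)\le N^{-2}$. Part 1 follows from Lemma 4 and the Borel–Cantelli lemma. For part 2,
$$P(E\cap\{\bar q_m>e^{-x}p\})\le e^x\int_E\bar q_m\le e^{-x}.$$
Now use Lemma 4 and the monotonicity of $l_N$. ∎

**Theorem 4.** *Assume (C1), (C2) and $0<r\le1$. If $\lambda>1/2$, then almost surely, for all large $N$,*
$$c\log^\nu N\le\hat m(N)\le C\log^\nu N .$$
*If $\lambda=1/2$, the lower bound still holds, and $\hat m(N)=o(\log^{\nu+1/2}N)$ almost surely.*

**Proof:** Let $m^*=\lceil C_1\log^\nu N\rceil$ and take $Q$ from Theorem 3(2). Then $P(q<p/2)\le2N^{-2}$. So almost surely, for large $N$,
$$Z_N(\hat m(N))\ge Z_N(m^*)\ge-C\log^{2\nu+1}N. \tag{5.1}$$
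Comparing this with Proposition 4(1) gives both upper bounds.

Next let $m_*=\lfloor c_1\log^\nu N\rfloor$. Apply Proposition 4(2) with $E=E_{N,m_*}$ and $x=N^{1/3}$. By Theorem 3 and the Borel–Cantelli lemma, almost surely
$$\max_{m\le m_*}Z_N(m)\le-N^{1/3}+C\log^{2\nu+1}N$$
for large $N$. Together with (5.1), this gives $\hat m(N)>m_*$. ∎

For BIC itself, the exact power of $\log N$ remains open. With an explosive regime, the next theorem gives the exact exponent for BIC as well.

**Theorem 5.** *Assume (C1), (C2), $r>1$ and $\kappa>2$. For every $\lambda\ge1/2$,*
$$\frac{\log\hat m(N)}{\log N}\longrightarrow\frac1{2+\kappa}\quad\text{in probability.}$$

**Proof:** Put $\beta=1/(2+\kappa)$ and fix $\epsilon\in(0,\beta)$. Proposition 2, with $\lceil N^\beta\rceil$ states, gives $Q$ with $\mathrm{KL}(P_N\|Q_N)\le N^{2\beta+\epsilon/2}$. Since $\mathbb E(\log(p/q))^+\le\mathrm{KL}(P_N\|Q_N)+1$, Markov's inequality shows that, with probability tending to one,
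$$Z_N(\hat m(N))\ge-N^{2\beta+\epsilon}. \tag{5.2}$$
Proposition 4(1) then gives $\hat m(N)\le N^{\beta+\epsilon}$.

For the lower bound let $m=\lfloor N^{\beta-\epsilon}\rfloor$. Let $p_l=P(Y_0\in[l,l+1))$, and let $\hat p_l$ be the corresponding sample frequency. The autocovariance of the indicator of this cell at lag $n$ is at most $\min(p_l,Ce^{-cn})$. Splitting the sum over lags at a large multiple of $\log(2+|l|)$ gives
$$N\operatorname{Var}\hat p_l\le Cp_l\log(2+|l|)+C(1+|l|)^{-\kappa-1}.$$
Take $s=\kappa-1/2$. By the Cauchy–Schwarz inequality, Proposition 1(3) and $N\ge m^{2+\kappa}$,
$$\mathbb E\sum_{|l|\ge m}|\hat p_l-p_l|\le\Big(\sum_{|l|\ge m}|l|^{-s}\Big)^{1/2}\Big(\sum_l|l|^s\operatorname{Var}\hat p_l\Big)^{1/2}\le\frac{Cm^{(1-s)/2}}{\sqrt N}\le Cm^{-\kappa-1/4}.$$
This is $o(\zeta_m)$, with $\zeta_m$ as in (3.4).

Let $E$ be the event that $\sum_{|l|\ge m}|\hat p_l-p_l|\le\zeta_m/2$ and that at least half of the observations lie in $[-y_0,y_0]$. Then $P(E)\to1$.

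Now take $Q\in\mathcal G_m$. If $\tau>\tau_0$, then (2.2) and Hoeffding's inequality, applied given the states, yield $Q(E)\le e^{-N/8}$. If $\tau\le\tau_0$, then on $E$ at least $N\zeta_m/2$ observations lie in $B_Q$, by (3.4). Each of them requires $\tau_0|\varepsilon_n|>\log m$. These events are independent and have probability $o(\zeta_m)$, so Chernoff's bound gives $Q(E)\le e^{-N\zeta_m/4}$.

Proposition 4(2) thus applies with $x=N\zeta_m/8$. Since $\kappa>2$, we have $x\ge N^{2\beta+2\epsilon}$ for large $N$. Comparison with (5.2) shows that $\hat m(N)>m$ with probability tending to one. ∎

## Appendix A. Proof of Proposition 1

Put $\Sigma=\sum_l|\Pi_l|$. Given the regimes, $Y_0$ has mean at most $C\Sigma$ in modulus, and $1\le V\le\Sigma$. If $r<1$, then $\Sigma$ is bounded, and part 1 follows.

Let $r=1$. By (C2), some regime $i$ has $|\rho_i|<1$. Let $G_n$ be the number of indices $l$ for which $X_0,\dots,X_{1-l}$ contains exactly $n$ visits to $i$. The reversed chain has positive transitions, so the $G_n$ have geometric tails, uniformly in $n$. Since $\Sigma\le\sum_n|\rho_i|^nG_n$, Jensen's inequality gives $\mathbb Ee^{c\Sigma}<\infty$. Here $V^2\le\Sigma$, so $Y_0$ also has an exponential moment.

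For the density, choose $j$ with $|\rho_j|=1$. Then
$$f(y)\ge\delta\int f(u)\phi(y-b_j-\rho_ju)\,du .$$
It follows that $\min_{|y|\le x+1}f(y)\ge c\min_{|u|\le x}f(u)$ for $x\ge1$. As $f$ is positive and continuous, part 2 follows by iteration.

Let $\tilde a_{ij}=\mu_ja_{ji}/\mu_i$ be the reversed transitions. The matrix $(\tilde a_{ij}|\rho_j|^s)$ has spectral radius $\Lambda(s)$ and, by (C1), a positive right eigenvector $v$ for it. Thus
$$\Lambda(s)^{-l}\,|\Pi_{l+1}|^s\,v_{X_{-l}},\qquad l\ge0,$$
is a martingale with positive mean. Hence $\mathbb E|\Pi_l|^s\le C\Lambda(s)^l$, which gives the moments in part 3.

For $s=\kappa$, stop the martingale when $|\Pi_{l+1}|$ first reaches $x$. The stopped martingale is bounded by $C(rx)^\kappa$, and by (C2) it tends to zero if it is never stopped. Optional stopping gives $P(\sup_l|\Pi_l|\ge x)\ge cx^{-\kappa}$. Since $V\ge\sup_l|\Pi_l|$, part 3 follows.

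Finally, choose $s\in(0,1]$ with $\Lambda(s)<1$, and let $v$ now be a positive right eigenvector of $(a_{ij}|\rho_j|^s)$. The function $F(i,y)=1+v_i|y|^s$ satisfies
$$\mathbb E[F(X_1,Y_1)\mid X_0,Y_0]\le\Lambda(s)F(X_0,Y_0)+C.$$
The transition density is positive and continuous, so the chain $(X_n,Y_n)$ is irreducible and aperiodic, and compact sets are small. Under these conditions the geometric ergodic theorem [13, Theorems 15.0.1 and 16.0.1] states that $F$ is integrable under the stationary law, and that the $n$-step law from $(i,y)$ is within $CF(i,y)e^{-cn}$ of that law. Integrating this bound and using the Markov property gives part 4. ∎

## Appendix B. Proofs of Lemmas 2, 3 and 4

**Proof of Lemma 2:** Order the exponents. Put $g(x)=\sum_ac_ae^{\xi_ax}$ and $z_a=e^{\xi_a\ell/d}$. Fix $a$, and write
$$\prod_{b\ne a}\frac{z-z_b}{z_a-z_b}=\sum_{l=0}^{d-1}\pi_lz^l .$$
Then $c_ae^{\xi_ax}=\sum_l\pi_l\,g(x+l\ell/d)$. Averaging over $x\in[0,\ell/d]$ gives
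$$|c_a|\le e^{M/d}\max_l|\pi_l|\,\frac d\ell\int_0^\ell|g| .$$
We have $1+z_b\le2e^{M/d}$ and $|z_a-z_b|\ge e^{-M/d}|a-b|\eta\ell/d$. Also $\prod_{b\ne a}|a-b|\ge(d-1)!/2^{d-1}$. Therefore
$$\max_l|\pi_l|\le\prod_{b\ne a}\frac{1+z_b}{|z_a-z_b|}\le\frac1{(d-1)!}\Big(\frac{4d\,e^{2M/d}}{\eta\ell}\Big)^{d-1}.$$
The inequality $d^d/(d-1)!\le(2e)^{d-1}$ completes the proof. ∎

**Proof of Lemma 3:** We make the Laplace density almost band-limited while keeping it positive. The cutoff is of the double exponential kind used in numerical quadrature [17].

Let $\psi(t)=c_0e^{-\cosh(t/4)}$, normalized to have integral one on $\mathbb R$. In the strip $|\operatorname{Im}t|\le4$, since $\cos1>1/2$,
$$|\psi(t)|\le c_0\exp\big(-\tfrac14e^{|\operatorname{Re}t|/4}\big).$$
Put $H=4\log(4L)$ and $\chi(t)=\int_{-H}^H\psi(t-s)\,ds$. By Cauchy's theorem, the same integral over $\mathbb R$ equals one throughout the strip. Hence $\chi$ is bounded there uniformly in $L$, tends to one pointwise as $L\to\infty$, and satisfies
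$$|\chi(t)-1|\le Ce^{-L}\ \text{ if }\operatorname{Re}t=0,\qquad |\chi(t)|\le Ce^{-L}\ \text{ if }|\operatorname{Re}t|\ge2H. \tag{B.1}$$

Define the real even function
$$B(x)=\frac1{2\pi}\int_{\mathbb R}\frac{\chi(t)}{9+t^2}e^{itx}\,dt .$$
For $x\ge0$, move the contour to $\operatorname{Im}t=4$, crossing the pole at $3i$. The integral of $e^{itx}/(9+t^2)$ along the new contour is zero, so
$$B(x)=\frac{\chi(3i)}6e^{-3x}+\frac1{2\pi}\int_{\operatorname{Im}t=4}\frac{\chi(t)-1}{9+t^2}e^{itx}\,dt .$$
By dominated convergence, the last term is $o(1)e^{-4x}$ as $L\to\infty$, uniformly in $x\ge0$. Thus $0<B(x)\le e^{-3|x|}$ on $\mathbb R$ for large $L$.

For $|w|\le2$, the function $B(x)e^{-xw}$ has Fourier transform $\chi(t-iw)/(9+(t-iw)^2)$. Poisson summation with step $h=\pi/H$, together with (B.1), gives
$$h\sum_{l\in\mathbb Z}B(x-lh)e^{-(x-lh)w}=\sum_{n\in\mathbb Z}\frac{\chi(2nH-iw)\,e^{2inHx}}{9+(2nH-iw)^2}=\frac1{9-w^2}+O(e^{-L}).$$
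For $|x|\le2L$, the terms with $|lh|>3L$ contribute $O(e^{-L})$. Taking $w=u+v$, we obtain
$$\big(9-(u+v)^2\big)\sum_{|lh|\le3L}hB(x-lh)\,e^{lhu}e^{lhv}=e^{x(u+v)}\big(1+O(e^{-L})\big).$$
The sum has $O(L\log L)$ terms. The prefactor is a sum of four nonnegative products on $[-1,1]^2$:
$$9-(u+v)^2=(6-u^2)+(1-v^2)+(1+u)(1-v)+(1-u)(1+v).\qquad∎$$

**Proof of Lemma 4:** The likelihood is a sum over hidden paths $s_{1:N}$. Each term is the probability of the path times the emission factor $\prod_n\phi_\tau(Y_n-\theta_{s_n})$. We compare the terms one at a time.

On $\Omega_N$, projecting the means onto $[-N,N]$ does not decrease any emission factor. Since $m<N$, each path uses some state twice. Its residual sum of squares then lies in $[N^{-8}/2,\,4N^3]$. Projecting $\tau^2$ onto $[N^{-10},4N^2]$ therefore does not decrease any emission factor either.

On the resulting parameter set, the logarithm of each emission factor has partial derivatives bounded by $N^C$. So rounding $(\theta,\tau^2)$ to a suitable grid of at most $N^{Cm}$ points loses at most a factor $e$. We give this grid the uniform prior, at the cost of a factor $N^{Cm}$. We also replace the initial law by the uniform one, at the cost of a factor $m$.

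Give the rows of the transition matrix independent Dirichlet$(1/2,\dots,1/2)$ priors. By the inequality of Davisson *et al.* [3], if a path uses a row $n$ times, the maximized likelihood of those transitions exceeds their prior mean by a factor of at most
$$\frac{\Gamma(n+m/2)\Gamma(1/2)}{\Gamma(m/2)\Gamma(n+1/2)}=\prod_{l=0}^{n-1}\frac{2l+m}{2l+1}.$$
By convexity, the logarithm of this product is at most
$$\int_0^n\log\Big(1+\frac m{2x}\Big)dx\le\frac m2\log\Big(e\Big(1+\frac{2n}m\Big)\Big).$$
The row counts sum to less than $N$. By concavity, the total over the rows is at most
$$\frac{m^2}2\log\Big(e\Big(1+\frac{2N}{m^2}\Big)\Big)\le\frac{m^2}2\log\frac{9N}m .$$
Summing over the paths proves the lemma. ∎
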